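# A short proof of the convergence rates of two-block averaging kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Choi showed that the Frobenius distance to stationarity of a two-block averaged Markov chain is determined by a Cheeger-type functional $g$, and that its Kullback–Leibler (KL) divergence decays at an explicit log-Sobolev rate. We derive both results from the identity $G_SPG_S=(1-g)G_S+g\Pi$, which is checked by computing the probability of changing block. The Frobenius formulae follow by taking a trace, and the KL bound follows from the inequality of arithmetic and geometric means. The argument needs no spectral theory, log-Sobolev inequality or reversibility, and it improves the KL rate.

**Keywords:** Markov chains; group averaging; Frobenius norm; Kullback–Leibler divergence; Cheeger's constant.

**MSC2020:** 60J10, 60J22, 94A17.

## 1 Introduction

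This note concerns the work of Lim and Choi [2026a] on how to cut a state space in two so that resampling within the pieces best accelerates a Markov chain. Our aim is a simpler proof of their main result.

Let $P$ be a transition matrix on a finite set $\mathcal X$ with a positive stationary distribution $\pi$. A *cut* is a set $S\neq\emptyset,\mathcal X$, and $S'$ denotes its complement. The Gibbs kernel $G_S$ resamples from $\pi$ within the current block, while $\Pi$ resamples from $\pi$ on all of $\mathcal X$. Put $\overline\pi=(\pi(S),\pi(S'))$ and

$$
g(S,P):=\frac{1}{\pi(S)\pi(S')}\sum_{x\in S,\ y\in S'}\pi(x)P(x,y),\qquad \lambda:=1-g(S,P).
$$

The result that Lim and Choi single out in their introduction is their Proposition 4.12. It computes the Frobenius distance of $(G_SPG_S)^l$ from $\Pi$ and shows that the optimal cuts do not depend on $l$. We take their main theorem to be this proposition together with the two companions announced in their abstract: the formula for $G_SP$ (Proposition 4.6) and the explicit KL decay rate (Corollary 3.4). They prove all three for reversible $P$. We prove the following stronger form, whose remaining notation is given in Section 2.

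**Theorem 1.1.** *Let $P$ be $\pi$-stationary, let $S$ be a cut and let $l\geq1$. With the convention $0^0=1$,*

$$
\|(G_SPG_S)^l-\Pi\|_{F,\pi}^2=\lambda^{2l},\qquad
\|(G_SP)^l-\Pi\|_{F,\pi}^2=\lambda^{2l-2}\big(1-g(S,PP^*)\big),
\tag{1.1}
$$

$$
D^\pi_{\mathrm{KL}}\big((G_SPG_S)^l\,\|\,\Pi\big)\le|\lambda|^lH(\overline\pi),\qquad
D^\pi_{\mathrm{KL}}\big((G_SP)^l\,\|\,\Pi\big)\le|\lambda|^{l-1}H(\overline\pi).
\tag{1.2}
$$

*The statements about $G_SP$ also hold for $PG_S$, with $P^*P$ in place of $PP^*$.*

The proof rests on the identity

$$
G_SPG_S=\lambda G_S+(1-\lambda)\Pi. \tag{1.3}
$$

When $\lambda\ge0$, it says that the averaged chain tosses a coin. With probability $\lambda$ it resamples within its block, and otherwise it draws an exact sample from $\pi$.

Section 3 proves (1.3) and (1.2), and recovers the rate of Lim and Choi. Section 4 proves (1.1) and identifies the optimal cuts, which completes the proof of the main theorem. Lim and Choi also state their reduction to the projection chain and their log-Sobolev bound for any number of blocks, and Section 5 proves these independently. Their approximation algorithms and submodular decompositions are not revisited here.

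### 1.1 Related works

Group-averaged chains were developed by Choi and Wang [2025] and Choi et al. [2025]. Additive mixtures of $P$ and a Gibbs kernel are studied in Lim and Choi [2026b].

The proofs in Lim and Choi [2026a] pass through the projection chain $\overline P$, with a separate argument for each objective. Their formula for $G_SPG_S$ uses the correspondence between the spectra of $GPG$ and $\overline P$ from Choi et al. [2025]. Their KL rate uses an induction on $l$ followed by two substantial results: the entropy contraction inequality of Miclo [1997], quoted through Diaconis and Saloff-Coste [1996], and the latter authors' evaluation of the log-Sobolev constant of an asymmetric two-point space. Data-processing inequalities then carry the rate over to $GP$ and $PG$. None of these steps occurs in our proof of Theorem 1.1.

The closest later work is Choi and Wang [2026a]. They use the fact that $G_S-\Pi$ is a rank-one orthogonal projection, and they obtain the one-step formula for $G_SP$ from a trace identity. For that formula alone, their proof is about as short as ours. Their rank-one representation would also yield (1.3) after the evaluation of a quadratic form. Choi and Wang [2026b] extend the inductive reduction to $\overline P$ to Bregman divergences.

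Our ingredients are elementary and have precedents. Identity (1.3) lifts the textbook form of a two-state chain to $\mathcal X$. Kernels of the same shape appear as a hypothesis in Vandenbroucque et al. [2026, Lemma 10]. Lemma 3.2, which we prove in full, is a known bound on the skew divergence: see Lin [1991] for equal weights and Audenaert [2014] in general. The contribution of this note is to obtain all of Theorem 1.1 from (1.3), and in particular to remove the log-Sobolev theory from the explicit rate.

## 2 Preliminaries and definitions

Write $\mathcal S(\pi)$ for the set of $\pi$-stationary transition matrices on $\mathcal X$. It is closed under products, and $M\Pi=\Pi M=\Pi$ for all $M\in\mathcal S(\pi)$. It is also closed under the adjoint $M^*(x,y)=\pi(y)M(y,x)/\pi(x)$ associated with $\langle f,h\rangle_\pi=\sum_x\pi(x)f(x)h(x)$. Reversibility means $M^*=M$.

Under stationarity the flow out of $S$ equals the flow into $S$, so

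$$
g(S,P)=g(S',P)=g(S,P^*). \tag{2.1}
$$

The symmetrised Cheeger's constant is $\phi^*(P)=\min_S g(S,P)$, and a minimiser is called a symmetrised Cheeger's cut.

### 2.1 Frobenius norm, KL divergence and entropy

For probability vectors, let $H(\mu)=-\sum_y\mu(y)\log\mu(y)$,

$$
D_{\mathrm{KL}}(\mu\|\pi)=\sum_y\mu(y)\log\frac{\mu(y)}{\pi(y)},\qquad
\|\mu-\nu\|_{TV}=\sum_y(\mu(y)-\nu(y))_+=\frac12\sum_y|\mu(y)-\nu(y)|,
$$

where $0\log0=0$. The two objectives are defined by

$$
\|M\|_{F,\pi}^2=\operatorname{Tr}(MM^*)=\sum_{x,y}\frac{\pi(x)}{\pi(y)}M(x,y)^2,\qquad
D^\pi_{\mathrm{KL}}(M\|\Pi)=\sum_x\pi(x)D_{\mathrm{KL}}(M(x,\cdot)\|\pi).
$$

For $M\in\mathcal S(\pi)$, exchanging $x$ and $y$ shows that $\|M-\Pi\|_{F,\pi}$ and $D^\pi_{\mathrm{KL}}(M\|\Pi)$ are unchanged when $M$ is replaced by $M^*$.

### 2.2 Gibbs kernel and projection chain

Let $\pi_A=\pi(\,\cdot\mid A)$. For a partition $\mathcal X=\bigsqcup_{i=1}^k\mathcal O_i$ into non-empty blocks, the Gibbs kernel $G$ has row $\pi_{\mathcal O_i}$ at each $x\in\mathcal O_i$. Directly from this definition, $G\in\mathcal S(\pi)$ and $G^2=G=G^*$, and each block contributes $1$ to $\operatorname{Tr}G$.

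The projection chain of Jerrum et al. [2004] is $\overline P(i,j)=(\pi_{\mathcal O_i}P)(\mathcal O_j)$. It has stationary distribution $\overline\pi(i)=\pi(\mathcal O_i)$, and it is reversible if $P$ is. We write $\overline\Pi$ for the matrix with all rows equal to $\overline\pi$.

In Sections 3 and 4 we take $\mathcal O_1=S$ and $\mathcal O_2=S'$, and abbreviate $G=G_S$, $p=\pi(S)$, $q=\pi(S')$. The matrix $E:=G-\Pi$ then satisfies

$$
E^2=E=E^*,\qquad E\Pi=\Pi E=0,\qquad \operatorname{Tr}E=2-1=1. \tag{2.2}
$$

Since $(PG)^l$ is the adjoint of $(GP^*)^l$, the last sentence of Theorem 1.1 follows from the rest by (2.1).

## 3 Relationship between $G_SPG_S$ and $G_S$

We begin with the identity and its consequences for powers.

**Proposition 3.1.** *For every $P\in\mathcal S(\pi)$, identity (1.3) holds. Hence, for $l\ge1$,*

$$
(GPG)^l=\Pi+\lambda^lE,\qquad (GP)^l=\Pi+\lambda^{l-1}EP. \tag{3.1}
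$$

*Proof.* On either side of (1.3), the row at $x$ is a linear combination of $\pi_S$ and $\pi_{S'}$ with total mass one. It is therefore determined by the mass it gives to the block not containing $x$.

Let $x\in S$. The last factor $G$ does not change the block, so the left side gives $S'$ the mass $(\pi_SP)(S')=g(S,P)\,q$. The right side gives it $(1-\lambda)q$, which is the same number. By (2.1), the case $x\in S'$ is symmetric.

Thus $GPG=\Pi+\lambda E$, and (2.2) gives its powers. The second formula in (3.1) follows from $GP=\Pi+EP$ and from $(GP)^l=(GPG)^{l-1}P$ for $l\ge2$. ∎

### 3.1 Decay rate of the KL divergence

Each kernel in (3.1) has at most two distinct rows. The KL divergence of such a kernel is controlled by the distance between them.

**Lemma 3.2.** *If $M\in\mathcal S(\pi)$ has row $\mu$ at every point of $S$ and row $\nu$ at every point of $S'$, then*

$$
D^\pi_{\mathrm{KL}}(M\|\Pi)\le\|\mu-\nu\|_{TV}\,H(\overline\pi).
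$$

*Proof.* Stationarity says that $\pi=p\mu+q\nu$. For $y$ with $\mu(y)>0$, put $\theta=(1-\nu(y)/\mu(y))_+\in[0,1]$. By the weighted inequality of arithmetic and geometric means,

$$
\frac{\pi(y)}{\mu(y)}\ge p+q(1-\theta)=\theta p+(1-\theta)\ge p^{\theta}.
$$

Hence

$$
\mu(y)\log\frac{\mu(y)}{\pi(y)}\le(\mu(y)-\nu(y))_+\log\frac1p .
$$

Summing over $y$ gives $D_{\mathrm{KL}}(\mu\|\pi)\le\|\mu-\nu\|_{TV}\log(1/p)$. Symmetrically, $D_{\mathrm{KL}}(\nu\|\pi)\le\|\mu-\nu\|_{TV}\log(1/q)$. Add the two bounds with weights $p$ and $q$. ∎

**Proposition 3.3.** *The bounds (1.2) hold for every $P\in\mathcal S(\pi)$ and $l\ge1$.*

*Proof.* By (3.1), the two rows of $(GPG)^l$ differ by $\lambda^l(\pi_S-\pi_{S'})$, and those of $(GP)^l$ differ by $\lambda^{l-1}(\pi_SP-\pi_{S'}P)$. Any two probability vectors are at total variation distance at most one, so Lemma 3.2 gives both bounds. ∎

We now compare $|\lambda|$ with the rate in Corollary 3.4 of Lim and Choi [2026a].

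**Corollary 3.4.** *Suppose $p\le q$ and let*

$$
\rho:=1-\frac{\overline P^2(1,2)}{q}\cdot\frac{1-2p}{\log(q/p)},
$$

*where the last fraction is read as its limit $1/2$ when $p=q$. Then $|\lambda|\le\rho$, with strict inequality unless $|\lambda|=1$. In particular,*

$$
D^\pi_{\mathrm{KL}}\big((GPG)^l\,\|\,\Pi\big)\le\rho^lH(\overline\pi)\le\rho^l\log2 .
$$

*Proof.* The off-diagonal entries of $\overline P$ are $(1-\lambda)q$ and $(1-\lambda)p$. Thus $\overline P=\lambda I+(1-\lambda)\overline\Pi$, and $\overline P^2(1,2)/q=1-\lambda^2$, which must be non-negative. With $s=1-2p\in[0,1)$ we have $\log(q/p)=\log\frac{1+s}{1-s}\ge2s$. Therefore

$$
\rho\ge1-\frac{1-\lambda^2}{2}=|\lambda|+\frac{(1-|\lambda|)^2}{2}.
$$

The last claim follows from Proposition 3.3. ∎

Diaconis and Saloff-Coste [1996] identified $1-\rho$ as the log-Sobolev constant of $\overline P^2$. The argument above does not use this fact.

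## 4 Optimal cuts in Frobenius norm

The Frobenius formulae come from taking traces in Proposition 3.1.

**Proposition 4.1.** *The identities (1.1) hold for every $P\in\mathcal S(\pi)$ and $l\ge1$.*

*Proof.* By (3.1), it suffices to compute the norms of $E$ and $EP$. By (2.2), $\|E\|_{F,\pi}^2=\operatorname{Tr}E=1$. Applying Proposition 3.1 to $PP^*\in\mathcal S(\pi)$ gives

$$
(EP)(EP)^*=G\,PP^*G-\Pi=\big(1-g(S,PP^*)\big)E,
$$

whose trace is $1-g(S,PP^*)$. ∎

Theorem 1.1 is now proved. The other assertions of Propositions 4.6 and 4.12 of Lim and Choi [2026a] can be read off as follows.

**Corollary 4.2.** *Let $P\in\mathcal S(\pi)$ and $l\ge1$. All optimisations below are over cuts.*

1. *The optimal cuts for $G_SPG_S$ do not depend on $l$:*
$$
\operatorname*{arg\,min}_S\|(G_SPG_S)^l-\Pi\|_{F,\pi}^2=\operatorname*{arg\,min}_S|1-g(S,P)|.
$$
2. *If $P$ is reversible, then $\|G_SP-\Pi\|_{F,\pi}^2=1-g(S,P^2)$. Its minimisers are the maximisers of $g(\cdot,P^2)$. Its maximisers are the symmetrised Cheeger's cuts of $P^2$, where it equals $1-\phi^*(P^2)$.*
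3. *The eigenvalues of $\overline P$ are $1$ and $\lambda$. Those of $G_SPG_S$ are $1$, $\lambda$ and $|\mathcal X|-2$ further zeros.*
4. *If $P$ is reversible and positive-semidefinite, then $\|(G_SPG_S)^l-\Pi\|_{F,\pi}=(1-g(S,P))^l$.*

*Proof.* Items 1 and 2 are immediate from (1.1). For item 3, we have $\overline P=\lambda I+(1-\lambda)\overline\Pi$ and $GPG=\Pi+\lambda E$, where $\Pi$ and $E$ are mutually orthogonal rank-one projections by (2.2). In item 4, $GPG$ is positive-semidefinite, so $\lambda\ge0$ and we may take square roots in (1.1). ∎

**Remark 4.3.** Lim and Choi also write $\lambda$ as $\lambda_2(G_SPG_S)$. With eigenvalues in non-increasing order, this is correct when $\lambda\ge0$ or $|\mathcal X|=2$. Otherwise $\lambda_2$ must be understood as the second eigenvalue in order of modulus. For example, simple random walk on a triangle with $|S|=1$ has $\lambda=-1/2$, and the spectrum of $G_SPG_S$ is $1,0,-1/2$.

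## 5 Case of $k$ orbits

Identity (1.3) is special to two blocks. For completeness, we prove the $k$-block statements of Lim and Choi [2026a] that underlie their two-block results, namely Propositions 3.2, 3.3 and 3.5 and Corollaries 3.6 and 4.4. Nothing above depends on this section, and its methods are standard.

Let $k\ge2$. The log-Sobolev constant of $R\in\mathcal S(\pi)$ is the largest $\alpha(R)\ge0$ such that

$$
\langle(I-R)f,f\rangle_\pi\ge\alpha(R)\,\pi(f^2\log f^2)\quad\text{whenever }\pi(f^2)=1.
$$

The next lemma is the inequality of Miclo [1997] in matrix form; see Caputo et al. [2024] for a recent account. We prove it by applying to each row the comparison $\operatorname{Ent}(h)\ge\operatorname{Var}(\sqrt h)$, which can be found in Latała and Oleszkiewicz [2000] and is rederived below.

**Lemma 5.1.** *For $K,M\in\mathcal S(\pi)$,*

$$
D^\pi_{\mathrm{KL}}(KM\|\Pi)\le\big(1-\alpha(K^*K)\big)D^\pi_{\mathrm{KL}}(M\|\Pi).
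$$

*Proof.* Let $h\ge0$ with $\pi(h)=1$. Fix $x$ and put $a=(Kh)(x)$ and $b=(K\sqrt h)(x)$. If $a>0$, the inequality $\log u\ge2(1-u^{-1/2})$ gives

$$
K(h\log h)(x)-a\log a=\sum_zK(x,z)h(z)\log\frac{h(z)}a\ge2a-2b\sqrt a\ge a-b^2 .
$$

If $a=0$, both ends vanish. Averaging over $x$ with weights $\pi(x)$ yields

$$
\pi(h\log h)-\pi\big((Kh)\log(Kh)\big)\ge\big\langle(I-K^*K)\sqrt h,\sqrt h\big\rangle_\pi\ge\alpha(K^*K)\,\pi(h\log h).
$$

Apply this to $h=M(\cdot,y)/\pi(y)$ and average over $y$ with weights $\pi(y)$. ∎

**Proposition 5.2.** *For $P\in\mathcal S(\pi)$, any partition into $k\ge2$ blocks and $l\ge1$,*

$$
\|(GPG)^l-\Pi\|_{F,\pi}=\|\overline P^l-\overline\Pi\|_{F,\overline\pi},
$$

$$
D^\pi_{\mathrm{KL}}\big((GPG)^l\|\Pi\big)=D^{\overline\pi}_{\mathrm{KL}}\big(\overline P^l\|\overline\Pi\big)\le\big(1-\alpha(\overline P^*\overline P)\big)^lH(\overline\pi).
$$

*If $P$ is reversible, then $\overline P^*\overline P=\overline P^2$, and for $l\ge2$,*

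$$
D^\pi_{\mathrm{KL}}\big((GPG)^l\|\Pi\big)\le D^\pi_{\mathrm{KL}}\big((PG)^l\|\Pi\big)=D^\pi_{\mathrm{KL}}\big((GP)^l\|\Pi\big)\le D^\pi_{\mathrm{KL}}\big((GPG)^{l-1}\|\Pi\big).
$$

*Proof.* We use the lumping matrices of Kemeny and Snell [1960], $A(x,i)=\mathbf 1\{x\in\mathcal O_i\}$ and $B(i,y)=\pi_{\mathcal O_i}(y)$. They satisfy $AB=G$, $BA=I$ and $BPA=\overline P$. Hence $(GPG)^l=A\overline P^lB$, that is,

$$
\frac{(GPG)^l(x,y)}{\pi(y)}=\frac{\overline P^l(i,j)}{\overline\pi(j)}\qquad(x\in\mathcal O_i,\ y\in\mathcal O_j).
$$

Both $\|M-\Pi\|^2_{F,\pi}$ and $D^\pi_{\mathrm{KL}}(M\|\Pi)$ have the form $\sum_{x,y}\pi(x)\pi(y)\varphi(M(x,y)/\pi(y))$, with $\varphi(t)=(t-1)^2$ and $\varphi(t)=t\log t$ respectively. Summing block by block gives the first two equalities.

Next, apply Lemma 5.1 on the space of blocks $l$ times with $K=\overline P$, starting from $D^{\overline\pi}_{\mathrm{KL}}(I\|\overline\Pi)=H(\overline\pi)>0$. The first application shows that $1-\alpha(\overline P^*\overline P)\ge0$, so the bounds may be chained.

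In the last display of the statement, the equality holds because $(PG)^l$ and $(GP)^l$ are adjoint. The inequalities follow from Lemma 5.1 and $\alpha\ge0$, since $(GPG)^l=G(PG)^l$ and $(PG)^l=P(GPG)^{l-1}$. ∎

## References

K. M. R. Audenaert. Quantum skew divergence. *J. Math. Phys.* 55, 112202, 2014.

P. Caputo, Z. Chen, Y. Gu and Y. Polyanskiy. Entropy contractions in Markov chains: half-step, full-step and continuous-time. arXiv:2409.07689, 2024.

M. C. H. Choi, R. J. Y. Lim and Y. Wang. Group-averaged Markov chains II: tuning of group action in finite state space. arXiv:2512.13067, 2025.

M. C. H. Choi and Y. Wang. Group-averaged Markov chains: mixing improvement. arXiv:2509.02996, 2025.

M. C. H. Choi and Y. Wang. Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466, 2026a.

M. C. H. Choi and Y. Wang. Bregman projections and partition design for accelerating finite Markov chains. arXiv:2610.39239, 2026b.

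P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 695–750, 1996.

M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14, 1741–1765, 2004.

J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

R. Latała and K. Oleszkiewicz. Between Sobolev and Poincaré. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, 147–168, 2000.

R. J. Y. Lim and M. C. H. Choi. Optimising two-block averaging kernels to speed up Markov chains. arXiv:2603.10318, 2026a.

R. J. Y. Lim and M. C. H. Choi. On additive averaging kernels for finite Markov chains. arXiv:2604.12334, 2026b.

J. Lin. Divergence measures based on the Shannon entropy. *IEEE Trans. Inform. Theory* 37, 145–151, 1991.

L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. In *Séminaire de Probabilités XXXI*, Lecture Notes in Math. 1655, 136–167, 1997.

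A. Vandenbroucque, A. R. Esposito and M. Gastpar. Contraction of Rényi divergences for discrete channels. arXiv:2609.34570, 2026.
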